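# Testable Implications of Context-specific Independence Relations with Unobserved Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which context-specific independence (CSI) relations can be learned from the observational distribution when the causal graph has unobserved variables of unknown cardinality. Mokhtarian et al. (2022) gave a sufficient condition, for edges between observed variables and contexts on observed roots. We give a necessary and sufficient condition for arbitrary edges and arbitrary observed contexts. It can be checked in randomized time polynomial in the size of the probability table, and checking it is equivalent to computing the rank of a symbolic matrix. For a broad class of contexts, which may be confounded, we list all equality constraints of the model explicitly and prove that they define a smooth manifold. This extends the completeness theorem of Evans (2018) from graphs to graphs with CSI relations, and it yields a sound and complete algorithm for learning these relations.

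## 1 INTRODUCTION

A CSI relation says that an edge of a causal graph is inactive in some context (Boutilier et al., 1996). Such relations, recorded as labels on edges, can identify causal effects that do-calculus cannot (Tikka et al., 2019). The resulting formulas are only as credible as the labels, so one would like to obtain the labels from data.

Mokhtarian et al. (2022) proposed to do this by testing a conditional independence within each context. Their guarantee needs the context variables to be observed roots, both endpoints of the edge to be observed, and no other inducing path to join the endpoints. Data can reveal much more.

**Example 1.** Take the edges $X_1\to X_2\to X_3\to X_4$, $X_1\to X_3$, $X_1\to X_4$ and $X_2\leftarrow U\to X_4$, with $U$ unobserved. Suppose $X_4$ ignores $X_1$ when $X_3=0$. The path $X_1\to X_2\leftarrow U\to X_4$ is inducing. Still, the label is testable, because it makes
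$$\sum_{x_2}P(x_2\mid x_1)\,P(x_4\mid x_1,x_2,X_3=0)$$
constant in $x_1$.

This is a context-specific Verma constraint. Other labels produce constraints of a different kind, such as the vanishing of a determinant (Example 3). To know which labels can be learned, we must account for all constraints. We make the following contributions.

- For arbitrary observed contexts, we replace the unobserved variables by an explicit polynomial map with the same equality constraints (Theorem 1). This gives an exact criterion for learnability (Theorem 3). It also decides whether almost every observational distribution determines a causal effect up to finitely many values (Theorem 5).
- For *chained* label sets, we give a complete list of equality constraints, a smooth parameterization and a dimension formula (Theorem 2). We derive a sound and complete learning algorithm (Theorem 4). Chained label sets include those of Mokhtarian et al. and allow confounded context variables. Theorem 2 fails once a single pair of variables violates the condition.
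- We prove that deciding learnability in general is equivalent to Edmonds' symbolic rank problem, already on one graph with five observed variables (Theorem 6).

### 1.1 Related Work

Without labels, Tian and Pearl (2002) derived equality constraints from the c-component factorization, and Shpitser et al. (2009) used such constraints to test edges. Evans (2018) proved that there are no other equality constraints for discrete variables. Evans and Richardson (2019) parameterized the resulting nested Markov model. Sachs et al. (2026) also derive all inequalities for a class of unlabeled graphs.

Without unobserved variables, CSI models are studied as labeled DAGs (Pensar et al., 2015) and staged trees (Smith and Anderson, 2008; Duarte and Solus, 2021). With both labels and unobserved variables, sound identification methods were given by Tikka et al. (2019) and Chen and Darwiche (2025). The latter point out the special role of values that occur in no context. Stoltenberg et al. (2026) prove a context-specific global Markov property for single-world graphs. None of these works determines the equality constraints or the dimension of a labeled model with unobserved variables.

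Several of our tools are borrowed. Probabilities of connected sets were used as parameters by Drton and Richardson (2008). Perturbing the uniform distribution is the approach of Evans (2018), and our random signs resemble the parity models of Shpitser and Pearl (2006). Geiger et al. (1996) computed dimensions from Jacobian ranks when the hidden cardinalities are known. The formulas in Algorithm 1 are those of Tian and Pearl, applied to one assignment at a time.

## 2 PRELIMINARIES

Let $\mathcal G$ be a DAG with observed vertices $\mathbf N=\{X_1,\dots,X_n\}$, listed in a topological order, and unobserved vertices $\mathbf U$. Each observed $X$ has a given finite domain $D_X$ with at least two values, one of which we call $0$. We write $m=|D_{\mathbf N}|$, so $2^n\le m$. Unobserved variables may have parents, and their domains are arbitrary finite sets.

A structural equation model (SEM) sets $X=f_X(Pa_X,\epsilon_X)$ with independent noises. The noises may be taken to have finite range.

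**Definition 1 (Label).** A label is a pair $(Y\to X;\ \mathbf C=\mathbf c)$, where $Y\to X$ is any edge and $\mathbf C\subseteq (Pa_X\cap\mathbf N)\setminus\{Y\}$. A SEM is *compatible* with the label if $f_X$ does not depend on $Y$ when $\mathbf C=\mathbf c$.

For a set $\mathcal L$ of labels we use the following notation.

| Notation | Description |
|---|---|
| $M(\mathcal L)$ | Positive distributions $P(\mathbf N)$ of SEMs compatible with $\mathcal L$ |
| $Z(\mathcal L)$ | Common zeros of all polynomials vanishing on $M(\mathcal L)$ |
| $d(\mathcal L)$ | Dimension of $M(\mathcal L)$ |
| $P^\circ$ | Uniform distribution on $D_{\mathbf N}$ |

Theorem 1 will show that $M(\mathcal L)$ is semialgebraic. "Almost all of $M(\mathcal L)$" refers to $d(\mathcal L)$-dimensional Hausdorff measure.

**Definition 2 (Learnable).** Let $\mathcal L\subseteq\mathcal L'$. We call $\mathcal L'$ *learnable given* $\mathcal L$ if some set of distributions contains almost all of $M(\mathcal L')$ and almost none of $M(\mathcal L)$.

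Such a set is the acceptance region of a test for the additional labels. Ignoring null sets plays the usual role of faithfulness.

We use three standard facts (Bochnak et al., 1998).

- **(A1)** Polynomial images of semialgebraic sets are semialgebraic. Suppose the Jacobian of a polynomial map on $\mathbb R^k$ has generic rank $r$. Then the images of all nonempty open semialgebraic sets have dimension $r$. They share one Zariski closure, which is irreducible of dimension $r$.
- **(A2)** A proper algebraic subset of an irreducible variety has smaller dimension.
- **(A3)** A nonempty semialgebraic set $S$ with Euclidean closure $\overline S$ satisfies $\dim(\overline S\setminus S)<\dim S$.

## 3 STAGES AND FREE PARAMETERS

In this section $\mathcal L$ is arbitrary. Fix a vertex $X$. Link two assignments to its observed parents if, for some label $(Y\to X;\mathbf c)$, they differ only in $Y$ and both agree with $\mathbf c$. The connected components of this relation are the *classes* of $X$.

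An unobserved parent $Y$ is *active* in a class $\alpha$ unless some label $(Y\to X;\mathbf c)$ has $\mathbf c$ agreeing with a member of $\alpha$. By Definition 1, a SEM is compatible with $\mathcal L$ exactly when every $f_X$ depends only on the triple
$$(\text{class},\ \text{values of the active parents},\ \epsilon_X).\tag{1}$$

For $\mathbf v\in D_{\mathbf N}$, let $\alpha$ be the class of $X$ selected by $\mathbf v$, and define recursively
$$s_X(\mathbf v)=\big(X,\alpha,(s_Y(\mathbf v))_{Y\text{ active in }\alpha}\big),\qquad \Lambda(s_X(\mathbf v))=\{X\}\cup\bigcup_{Y\text{ active in }\alpha}\Lambda(s_Y(\mathbf v)).$$
For observed $X$, we call $s=s_X(\mathbf v)$ a *stage* of $X$ and write $D_s=D_X$. The stage depends only on the coordinates of $\mathbf v$ before $X$.

Let $Z_s$ be the value that $X$ takes when the other observed variables are held at $\mathbf v$. By (1) and induction, $Z_s$ depends on $\mathbf v$ only through $s$, and it is a function of the noises $(\epsilon_W)_{W\in\Lambda(s)}$.

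**Lemma 1.** *Take independent finite noises, and for each stage $s$ any $D_s$-valued function of $(\epsilon_W)_{W\in\Lambda(s)}$. These functions are the variables $Z_s$ of a compatible SEM.*

*Proof.* As in Evans (2016), we let unobserved variables pass on all that they receive: each outputs its triple (1). By induction, when the observed variables are held at $\mathbf v$, the triple of $X$ determines $s=s_X(\mathbf v)$ and the noises indexed by $\Lambda(s)$. For observed $X$, let $f_X$ output the prescribed function on such triples, and $0$ on all others. ∎

Two stages are *adjacent* if their sets $\Lambda$ intersect. An *event* is a set of pairs $(s,a)$, with $a\in D_s$, whose stages belong to distinct variables. A nonempty event is *connected* if its stages are connected under adjacency. Put
$$p(e)=\Pr\big(Z_s=a\text{ for all }(s,a)\in e\big),\qquad e(\mathbf v)=\{(s_X(\mathbf v),v_X):X\in\mathbf N\}.$$
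Then $P(\mathbf v)=p(e(\mathbf v))$ and $p(\varnothing)=1$. Moreover,
$$p(e'\cup e'')=p(e')\,p(e'')\quad\text{if no stage of $e'$ is adjacent to a stage of $e''$},\tag{F}$$
$$p(e)=\sum_{a\in D_s}p(e\cup\{(s,a)\})\quad\text{if the variable of $s$ does not occur in $e$}.\tag{S}$$

An event is *basic* if it is connected and does not use the value $0$. Let $\mathcal B$ be the set of basic events, and put $\theta=(p(b))_{b\in\mathcal B}$.

Removing each value $0$ by (S) and then applying (F) expresses $p(e)$ as a polynomial $\Phi_e(\theta)$. It is a signed sum of at most $m$ multilinear monomials of degree at most $n$. Put $\Phi=(\Phi_{e(\mathbf v)})_{\mathbf v}$.

Let $\Theta\subseteq\mathbb R^{\mathcal B}$ be the set of vectors $\theta$ of compatible SEMs. Let $\theta^\circ$ be the vector obtained when the $Z_s$ are independent and uniform, so that $\Phi(\theta^\circ)=P^\circ$.

**Theorem 1.** *For every $\mathcal L$, the set $\Theta$ is semialgebraic, $\theta^\circ$ is an interior point of $\Theta$, and the interior of $\Theta$ is dense in $\Theta$. Consequently:*

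1. *$M(\mathcal L)$ is semialgebraic and $Z(\mathcal L)$ is irreducible.*
2. *A polynomial $g$ vanishes on $M(\mathcal L)$ if and only if $g\circ\Phi$ is the zero polynomial.*
3. *$d(\mathcal L)=\dim Z(\mathcal L)$ is the generic rank of the Jacobian of $\Phi$.*

*Proof.* *Interior point.* For each $b\in\mathcal B$, choose a spanning tree on its stages. Give each edge of each tree its own independent uniform sign. The endpoints of the edge share an unobserved vertex in their sets $\Lambda$, and we store the sign in the noise of that vertex. Let $\sigma_{b,s}$ be the product of the signs at the stage $s$ in the tree of $b$.

Fix a small $\delta>0$ and take numbers $t_b\in(-\delta,\delta)$. Put $t_{b,s}=t_b$ for one chosen stage of $b$, and $t_{b,s}=\delta$ for the others. Given the signs, draw the $Z_s$ independently with
$$\Pr(Z_s=a\mid\text{signs})=\frac1{|D_s|}+\sum_{b\ni(s,a)}t_{b,s}\,\sigma_{b,s}\qquad(a\ne0).\tag{2}$$
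The value $0$ receives the remaining mass. For small $\delta$ these are probabilities, and Lemma 1 realizes them by a compatible SEM.

For $e\in\mathcal B$, multiply (2) over the pairs in $e$ and take expectations. A product of the $\sigma_{b,s}$ over a nonempty proper subset of the stages of $b$ has mean zero, because some tree edge has exactly one endpoint in the subset. The product over all stages of $b$ equals $1$. So only families of disjoint basic subevents of $e$ contribute, and
$$p(e)=\delta^{|e|-1}t_e+\big(\text{a polynomial in the $t_b$ with }|b|<|e|\big).$$
The map $t\mapsto\theta$ therefore has a nonsingular triangular Jacobian. It sends $0$ to $\theta^\circ$, so $\theta^\circ$ is interior.

*Semialgebraicity and density.* We use the argument of Rosset et al. (2018). Let $k$ be the number of joint values of all the $Z_s$. For an unobserved $W$, their joint law is an average over the values of $\epsilon_W$. By Carathéodory's theorem, $\epsilon_W$ can be reweighted onto at most $k$ values without changing this law. Do this for each $W$ in turn.

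For observed $X$, now replace $\epsilon_X$ by the tuple of functions $\{1,\dots,k\}^{\Lambda(s)\setminus\{X\}}\to D_X$ that it selects, one for each stage $s$ of $X$. Only the distributions of the noises remain free. Hence $\Theta$ is the image of a product of simplices under one polynomial map.

Since $\Theta$ has an interior point, this map is a submersion somewhere, and thus on a dense open subset of the product. The image of that subset is open and is dense in $\Theta$.

Finally, $M(\mathcal L)$ is the positive part of $\Phi(\Theta)$, and $\Phi$ is positive near $\theta^\circ$. Claims 1–3 follow from (A1). ∎

By claim 2, all constraints of degree at most $k$ can be found by solving a linear system of size $m^{O(k)}$. Also, the polynomials $\Phi_e$ satisfy (F) and (S) on an open set, and so they satisfy them for every $\theta\in\mathbb R^{\mathcal B}$.

## 4 CHAINED LABELS

We now isolate a class of label sets whose constraints can be written down directly. Two observed variables are *confounded* if an unobserved vertex has directed paths to both whose intermediate vertices are unobserved. The connected components of this relation are the *c-components*.

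**Definition 3 (Chained).** An observed variable is *exhausted* if each of its values occurs in the context of some label. The set $\mathcal L$ is *chained* if any two exhausted variables in the same c-component are joined by an edge that carries no label.

Each of the following conditions implies that $\mathcal L$ is chained.

- The context variables have no unobserved parents. This covers the control variables of Mokhtarian et al. (2022).
- Every variable has a value that no context mentions.
- Each c-component contains at most one context variable.

If $X$ is not exhausted, we choose its value $0$ to be one that occurs in no context.

**Definition 4 (Reachable).** The *reachable* events form the smallest family that contains every $e(\mathbf v)$ and is closed under two rules.

- **(R1)** If $e'\cup e''$ is reachable and no stage of $e'$ is adjacent to a stage of $e''$, then $e'$ and $e''$ are reachable. Either may be empty.
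- **(R2)** If $e\cup\{(s,a)\}$ is reachable for all $a\in D_s$, then $e$ is reachable.

Each instance of (R1) comes with an equation (F), and each instance of (R2) with an equation (S). We call these the *reachable equations*. Every reachable event is a subset of some $e(\mathbf v)$, so there are at most $m^2$ reachable events.

The next lemma is the only place where Definition 3 is used directly.

**Lemma 2.** *Let $\mathcal L$ be chained, and let $K$ be the set of stages of a connected event. There is $s^*\in K$ such that every other $s\in K$ has a value $r_s$ with the following property. If a reachable event with stage set $K$ contains $(s,r_s)$, then it remains reachable under any change of the value at $s$.*

*Proof.* Let $s^*$ be the stage of the last exhausted variable $Y$ that occurs in $K$. If there is none, let $s^*$ be any stage in $K$. Take $s\ne s^*$ in $K$, belonging to the variable $X$.

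*Case 1: $X$ is exhausted.* Since $K$ is connected, $X$ and $Y$ lie in one c-component. So $X\to Y$ is an edge without labels, and all members of the class in $s^*$ give $X$ the same value $x$. A reachable event on $K$ lies in some $e(\mathbf v)$ with $s_Y(\mathbf v)=s^*$, and therefore contains $(s,x)$. Any $r_s\ne x$ has the property vacuously.

*Case 2: $X$ is not exhausted.* Fix $a\ne0$ in $D_X$. Let $\pi$ act on assignments by replacing $X=0$ with $X=a$. No context mentions $X=0$, so an assignment that agrees with a context still agrees with it after applying $\pi$. It follows that $\pi$ maps each class $\alpha$ of any vertex into a single class, and that every parent active in the latter is active in $\alpha$.

By induction along the graph, $\pi s_W(\mathbf v):=s_W(\pi\mathbf v)$ is therefore well defined for every vertex $W$, and
$$\Lambda(\pi s_W(\mathbf v))\subseteq\Lambda(s_W(\mathbf v)).\tag{3}$$
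Let $\pi$ act on an event by acting on its stages and on its value for $X$.

We show by induction on derivations that $\pi$ preserves reachability.

- For the initial events, $\pi e(\mathbf v)=e(\pi\mathbf v)$.
- By (3), nonadjacent stages remain nonadjacent. So $\pi$ maps instances of (R1) to instances of (R1).
- An instance of (R2) that sums out a variable other than $X$ is mapped to an instance of (R2).
- Suppose (R2) yields $e$ by summing out $X$. Its premise with value $a$ shows that $e\subseteq e(\mathbf v)$ for some $\mathbf v$ with $v_X=a$. Then $\pi\mathbf v=\mathbf v$, and so $\pi e=e$.

If every reachable event on $K$ contains $(s,0)$, any $r_s\neq0$ has the property vacuously. Otherwise, some reachable event on $K$ lies in an $e(\mathbf v)$ with $v_X\ne0$. Then $\pi\mathbf v=\mathbf v$, so $\pi$ fixes every stage in $K$. On an event with stage set $K$ that contains $(s,0)$, the map $\pi$ thus only changes this pair to $(s,a)$. As $a$ was arbitrary, $r_s=0$ has the property. ∎

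For each $K$, fix $s^*$ and the values $r_s$. Consider each event $z$ on $K\setminus\{s^*\}$ that avoids all pairs $(s,r_s)$. Choose a value $r(z)$ for which $z\cup\{(s^*,r(z))\}$ is not reachable, or any value if there is no such choice. The events
$$z\cup\{(s^*,a)\},\qquad a\ne r(z),$$
are the *pivots* on $K$. There are $\prod_{s\in K}(|D_s|-1)$ of them, which is also the number of basic events on $K$.

Let $\xi$ list the values $\Phi_e(\theta)$ at the reachable pivots, and let $\eta$ list the values at the other pivots.

**Lemma 3.** *Let $\mathcal L$ be chained.*

1. *The map $\theta\mapsto(\xi,\eta)$ is a bijection with a polynomial inverse.*
2. *For each reachable $e$ there is a polynomial $\Psi_e$ with the following property. If $q$ is any real solution of the reachable equations with $q(\varnothing)=1$, then $q(e)$ equals $\Psi_e$ evaluated at the values of $q$ on the reachable pivots. In particular, $\Phi_e(\theta)=\Psi_e(\xi)$.*

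*Proof.* We rewrite the value of a nonempty event $e$ that is not a pivot. If $e$ is disconnected, split it by (F).

If $e$ is connected, choose a stage $s\ne s^*$ with $(s,r_s)\in e$. If there is none, choose $s=s^*$, whose value must then be $r(z)$. Write $e=e'\cup\{(s,r)\}$ and use (S) in the form
$$p(e)=p(e')-\sum_{a\ne r}p(e'\cup\{(s,a)\}).\tag{4}$$
Each event on the right is shorter, or has the same stages and fewer pairs $(s,r_s)$, or is a pivot. So the process ends with a polynomial in the values at pivots.

Suppose $e$ is reachable. Then all the events $e'\cup\{(s,a)\}$ in (4) are reachable, by Lemma 2 or by the choice of $r(z)$. By (R2), so is $e'$. Splitting preserves reachability by (R1). The process therefore uses only reachable equations and ends at reachable pivots. This proves claim 2.

Let $\Gamma$ be the map in claim 1. Applying the process to the basic events gives a polynomial map $\Gamma'$ with $\Gamma'\circ\Gamma=\mathrm{id}$. Both spaces have the same dimension, so $\Gamma$ has a nonsingular Jacobian and an open image. The polynomial identity $\Gamma\circ\Gamma'=\mathrm{id}$ holds on this image, and hence everywhere. ∎

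## 5 MAIN RESULT

Algorithm 1 computes from $P$ a candidate value $q_P(e)$ for each reachable event, and tests the reachable equations. It uses only sums, products and quotients of positive numbers. Each $q_P(e)$ is thus a rational function of $P$ that is smooth and positive on all positive distributions.

> **Algorithm 1: Testing the constraints of $(\mathcal G,\mathcal L)$.**
>
> **Input:** $\mathcal G$, $\mathcal L$ and a positive distribution $P(\mathbf N)$.
>
> 1. For every $\mathbf v$ and $0\le i\le n$, set $q_i(e(\mathbf v))=P(v_1,\dots,v_i)$.
> 2. While (R1) or (R2) yields an event that has no values yet, assign them as follows.
>    - If (R1) yields $e'$ from $e=e'\cup e''$, let $q_i(e')$ be the product of $q_j(e)/q_{j-1}(e)$ over the $j\le i$ for which $X_j$ occurs in $e'$.
>    - If (R2) yields $e$ by summing out a stage $s$ of $X_j$, set $q_i(e)=q_i(e\cup\{(s,0)\})$ for $i<j$, and $q_i(e)=\sum_a q_i(e\cup\{(s,a)\})$ for $i\ge j$.
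> 3. Put $q_P=q_n$. **Accept** if $q_P$ satisfies all reachable equations.

Let $N(\mathcal L)$ be the set of accepted distributions.

**Theorem 2.** *Let $\mathcal L$ be chained.*

1. *$M(\mathcal L)\subseteq N(\mathcal L)$, and the two sets coincide in a neighborhood of $P^\circ$.*
2. *$N(\mathcal L)$ is exactly the set of positive distributions in $Z(\mathcal L)$. Thus the equations tested by Algorithm 1 imply every polynomial equality constraint of the model.*
3. *$N(\mathcal L)$ is a smooth manifold with global coordinates $\xi$, and $d(\mathcal L)$ is the number of reachable pivots.*

The proof needs one more lemma, in which $\theta$ need not come from a SEM.

**Lemma 4.** *If $\theta\in\mathbb R^{\mathcal B}$ and $P=\Phi(\theta)$ is positive, then $P$ is a distribution and $q_P(e)=\Phi_e(\theta)$ for all reachable $e$.*

*Proof.* Write $p(e)=\Phi_e(\theta)$, and let $e_{\le i}$ be the restriction of $e$ to $X_1,\dots,X_i$. We show by induction that $q_i(e)=p(e_{\le i})$.

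For $e(\mathbf v)$, apply (S) to $X_n,X_{n-1},\dots$ in turn. This also shows that $P$ sums to $1$. For (R2), the claim follows from (S).

For (R1), we have $p(e_{\le j})=p(e'_{\le j})\,p(e''_{\le j})$. Both factors are nonzero because $q_j(e)>0$. If $X_j$ occurs in $e'$, then $e''_{\le j}=e''_{\le j-1}$, and so
$$\frac{q_j(e)}{q_{j-1}(e)}=\frac{p(e'_{\le j})}{p(e'_{\le j-1})}.$$
The product of these ratios telescopes to $p(e'_{\le i})$. ∎

*Proof of Theorem 2.* Put $\Psi=(\Psi_{e(\mathbf v)})_{\mathbf v}$. Let $\Xi$ be the open set on which all coordinates of $\Psi$ are positive. For a positive distribution $P$, let $\xi(P)$ list the values of $q_P$ at the reachable pivots.

Take $\xi\in\Xi$. By Lemma 3, some $\theta$ has coordinates $(\xi,0)$, and $\Psi(\xi)=\Phi(\theta)$. Since the $\Phi_e$ satisfy (F) and (S), Lemma 4 gives $\Psi(\xi)\in N(\mathcal L)$ and $\xi(\Psi(\xi))=\xi$.

Conversely, take $P\in N(\mathcal L)$. The equation $q_P(e)=q_P(e)q_P(\varnothing)$ forces $q_P(\varnothing)=1$. Lemma 3 then gives
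$$P(\mathbf v)=q_P(e(\mathbf v))=\Psi_{e(\mathbf v)}(\xi(P)).$$
Hence $\Psi$ maps $\Xi$ onto $N(\mathcal L)$. It has a left inverse that is smooth on all positive distributions, so it is an embedding.

Every $P\in M(\mathcal L)$ is a positive value of $\Phi$, and so lies in $N(\mathcal L)$. By Theorem 1 and Lemma 3, the vectors $\xi$ of compatible SEMs fill a neighborhood of $\xi(P^\circ)$. If $P\in N(\mathcal L)$ is close to $P^\circ$, then $\xi(P)$ lies in this neighborhood. A SEM with this vector has the distribution $\Psi(\xi(P))=P$. This proves claims 1 and 3.

A polynomial that vanishes on $M(\mathcal L)$ vanishes on the image of $\Phi$ by Theorem 1, and hence on $N(\mathcal L)$. Conversely, clear the positive denominators in the equations of Algorithm 1. The resulting polynomials vanish on $M(\mathcal L)$, and so on $Z(\mathcal L)$. This proves claim 2. ∎

**Example 2.** If all observed variables are binary, each connected stage set has one pivot. By the proof of Lemma 3, it is reachable exactly when some event on that set is reachable. So $d(\mathcal L)$ is the number of connected stage sets that carry a reachable event.

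In Example 1 without the label, these sets are $1+2+4+4$ single stages and four pairs formed by a stage of $X_2$ and a stage of $X_4$. The label merges two stages of $X_4$ and leaves four pairs. The dimension drops from $15$ to $14$.

The next example shows that Theorem 2 fails when one pair of variables violates Definition 3.

**Example 3.** Let $C$ be ternary and $A,R,X,Y$ binary. Take the edges $C\to A\to X\to Y$ and $R\to X$. Add unobserved parents $U_1$ of $A,R$, $U_2$ of $R,Y$, and $U_3$ of $X,Y$. Suppose $X$ ignores $U_3$ when $A\ne R$. Only $A$ and $R$ are exhausted.

Fix $x$, and put $p_c=P(A=1\mid c)$ and
$$w_c=\sum_{a\ne r}(a-r)\,P(a,r\mid c)\,P(Y=1\mid x,a,r,c).$$
Write $A_c$, $R$ and $Y_x$ for the variables $Z_s$ of the corresponding stages. For $a\ne r$, the stage of $X$ is adjacent to none of these. Also, $A_c$ and $Y_x$ are independent. Therefore
$$w_c=\mathbb E[Y_x(A_c-R)]=P_x(Y=1)\,p_c-\mathbb E[Y_xR].$$
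The three points $(p_c,w_c)$ thus lie on a line, whose slope is the causal effect. Writing $\Delta p,\Delta w\in\mathbb R^2$ for the differences from $c=0$, we obtain the constraint $\det(\Delta p,\Delta w)=0$.

This model is not a manifold near $P^\circ$. To see it, let $C,U_2,U_3$ be uniform, with $U_2,U_3$ binary. Let $U_1$ be uniform on $[0,1]$, where only a finite partition will matter. Set $A=1[U_1<p_C]$ and $R=1[U_1<\tfrac12]\oplus U_2$. Let $X=U_3$ if $A=R$. Let $Y$ equal a constant $b\in\{0,1\}$ if $U_2=0$ and $X\ne U_3$. In all other cases, let $X$ and $Y$ be fresh fair bits.

When all $p_c=\tfrac12$, the observed distribution is $P^\circ$ for both values of $b$, while the slope is $\lambda=\tfrac38+\tfrac b4$. Moving $p$ along rays gives curves from $P^\circ$ on which $(\Delta p,\Delta w)$ has derivative $(u,\lambda u)$, for any $u\in\mathbb R^2$. These vectors span $\mathbb R^4$. If the model were a smooth manifold near $P^\circ$, then $(\Delta p,\Delta w)$ would be a submersion there. This contradicts the constraint.

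## 6 LEARNING $\mathcal L$ FROM $P(\mathbf N)$

We first characterize learnability for arbitrary observed contexts.

**Theorem 3.** *For any label sets $\mathcal L\subseteq\mathcal L'$, the following are equivalent.*

1. *$\mathcal L'$ is learnable given $\mathcal L$.*
2. *The Jacobian of $\Phi$ has smaller generic rank for $\mathcal L'$ than for $\mathcal L$.*
3. *Some polynomial vanishes on all of $M(\mathcal L')$ and on almost none of $M(\mathcal L)$.*

*If both sets are chained, these conditions hold exactly when $\mathcal L'$ has fewer reachable pivots than $\mathcal L$. In that case Algorithm 1 for $\mathcal L'$ is a test as in Definition 2.*

*Proof.* By Theorem 1, condition 2 says that $d(\mathcal L')<d(\mathcal L)$. If it fails, $M(\mathcal L')$ is a subset of $M(\mathcal L)$ of the same dimension. It then has positive measure in $M(\mathcal L)$, and condition 1 fails.

If condition 2 holds, then $Z(\mathcal L')\subsetneq Z(\mathcal L)$. Take a polynomial that vanishes on the first set but not on the second. By (A2), it satisfies condition 3. The zero set of any polynomial as in condition 3 proves condition 1.

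The last claims follow from Theorem 2, since $N(\mathcal L')$ contains $M(\mathcal L')$ and has the same dimension. ∎

When the conditions fail, an inequality may still refute the extra labels at some distributions, but no test can confirm them.

Next, suppose that the whole label set is unknown. We say that $\mathcal L$ *entails* a label if every SEM compatible with $\mathcal L$ is compatible with that label. By (1), this holds exactly when adding the label changes no class and no set of active parents.

A learning procedure is *sound* if, for every chained $\mathcal L$ and almost all $P\in M(\mathcal L)$, it returns only labels entailed by $\mathcal L$.

> **Algorithm 2: Learning labels.**
>
> **Input:** $\mathcal G$ and $P(\mathbf N)$.
>
> 1. List the chained label sets for which Algorithm 1 accepts $P$.
> 2. Keep those with the fewest reachable pivots.
> 3. **Return** the labels entailed by every kept set.

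**Theorem 4.** *Let $\mathcal L^*$ be chained. For almost all $P\in M(\mathcal L^*)$, Algorithm 2 keeps exactly the chained $\mathcal L$ with $N(\mathcal L)=N(\mathcal L^*)$. The algorithm is sound. It is also complete: any label that a sound procedure returns on almost all of $M(\mathcal L^*)$ is returned by Algorithm 2 on almost all of $M(\mathcal L^*)$.*

*Proof.* There are finitely many label sets. If $Z(\mathcal L)\not\supseteq Z(\mathcal L^*)$, then by (A2) and Theorem 2, almost no $P\in M(\mathcal L^*)$ is accepted for $\mathcal L$.

If $Z(\mathcal L)\supseteq Z(\mathcal L^*)$, every such $P$ is accepted. In this case $d(\mathcal L)\ge d(\mathcal L^*)$, with equality exactly when the two varieties agree. By Theorem 2, they agree exactly when $N(\mathcal L)=N(\mathcal L^*)$. This proves the first claim. Soundness follows because $\mathcal L^*$ is kept.

Suppose a label is omitted. Then it is not entailed by some chained $\mathcal L$ with $N(\mathcal L)=N(\mathcal L^*)$. By Theorem 2, $M(\mathcal L)$ and $M(\mathcal L^*)$ share a neighborhood of $P^\circ$ in this manifold. A sound procedure returns the label almost nowhere on that neighborhood, which has positive measure in $M(\mathcal L^*)$. ∎

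## 7 CONSEQUENCES FOR IDENTIFICATION

Under $do(\mathbf t)$, the probability of an assignment $\mathbf v$ that extends $\mathbf t$ is $p(e)$, where $e$ is $e(\mathbf v)$ without the pairs of the treatment variables. Each causal effect $P_{\mathbf t}(\mathbf y)$ is therefore an explicit polynomial $Q(\theta)$.

**Theorem 5.** *Let $\mathcal L$ be arbitrary.*

1. *Suppose the Jacobians of $(\Phi,Q)$ and $\Phi$ have the same generic rank. Then almost every $P\in M(\mathcal L)$ is consistent with only finitely many values of the effect. If $\mathcal L$ is chained, the effect is identifiable at every $P\in M(\mathcal L)$, by a polynomial in $\xi(P)$.*
2. *Otherwise, almost every $P\in M(\mathcal L)$ is consistent with a whole interval of values.*

*Proof.* In case 1, the Jacobian criterion for algebraic dependence gives an identity $\sum_{j=0}^k g_j(\Phi)Q^j=0$ with $k\ge1$ and $g_k\circ\Phi\ne0$. By (A2), $g_k(P)\ne0$ for almost all $P$. The effect is then one of at most $k$ roots.

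If $\mathcal L$ is chained, use the coordinates $(\xi,\eta)$. The Jacobian of $\Psi$ has full column rank on $\Xi$. Equal ranks therefore mean that $Q$ does not involve $\eta$.

In case 2, consider the interior points of $\Theta$ at which $\Phi$ is positive and both Jacobians have their generic rank. Near such a point, the fiber of $\Phi$ is a manifold on which $Q$ has nonzero derivative. So $Q$ takes an interval of values on it. By Theorem 1, the images of these points form a dense semialgebraic subset of $M(\mathcal L)$. By (A3), this subset is almost all of $M(\mathcal L)$. ∎

For control variables, Theorem 5 does not agree with Theorem 1 of Mokhtarian et al. (2022), which requires identifiability in the graph of each context separately. That requirement is sufficient but not necessary.

**Example 4.** Take $C\to X\to Y$ and $X\leftarrow U\to Y$, with the single label $(U\to X;\ C=0)$. Then $P_x(y)=P(y\mid x,C=0)$; compare Figure 6(a) of Tikka et al. (2019). Yet the effect is not identifiable in the graph of the context $C=1$. The necessity proof of Mokhtarian et al. lets $P(C=0)$ tend to zero, and the formula is not uniformly continuous in that limit.

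## 8 COMPLEXITY

We measure running time in the sizes of $\mathcal G$ and the label sets, and in the size $m$ of the table $P(\mathbf N)$. Algorithm 1 uses polynomially many arithmetic operations. Algorithm 2 enumerates label sets, and we make no claim about its efficiency.

*Edmonds' problem* (Edmonds, 1967) asks for the generic rank of a matrix whose entries are $0$, $\pm1$ or indeterminates. Random substitution solves it in polynomial time (Schwartz, 1980). A deterministic polynomial-time solution would imply that $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or that the permanent has no arithmetic formulas of polynomial size (Kabanets and Impagliazzo, 2004).

**Theorem 6.** *For chained label sets, learnability is decidable in deterministic polynomial time. For arbitrary label sets, it is polynomial-time Turing equivalent to Edmonds' problem. The hardness holds for one fixed graph with five observed variables, with labels only on edges between observed variables.*

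*Proof.* *Upper bounds.* The stages, reachable events and reachable pivots can be listed in polynomial time. With Theorem 3, this settles the chained case.

In general, $\Phi$ has at most $m^2$ monomials, so the nonzero part of its Jacobian can be written down. We linearize it by the method of Higman (1940). Replace an entry $f+gh$ by the block $\begin{pmatrix}f&g\\-h&1\end{pmatrix}$, using a new row and column that are otherwise zero. This raises the rank by exactly one. Polynomially many such steps give an instance of Edmonds' problem.

*The graph.* Take observed $C,A,B,R,Y$, with $A$ and $Y$ binary. Take the edges $C\to A$, $C\to B$, and an edge into $Y$ from each of $C,A,B,R$. Add an unobserved parent of $A,R$ and an unobserved parent of $B,R,Y$.

Let $*$ be a value of $B$. For each pair $(c,r)$ we will specify values $a_{cr}$ and $b_{cr}\ne *$. The set $\mathcal L$ says that $Y$ ignores:

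- $B$, when $C=c$, $R=r$ and $A\ne a_{cr}$;
- $A$, when $C=c$, $R=r$ and $B\ne b_{cr}$;
- $C$ and $R$, when $B=*$.

No label applies to an assignment in $H=\{(c,a_{cr},b_{cr},r)\}$, so each of these is a class by itself. All other assignments form one class. Indeed, from any of them we can make $A\ne a_{cr}$, then set $B=*$, and then change $C,A,R$ freely.

*The dimension.* Fix generic values of the parameters that do not involve $Y$, such that $P(C,A,B,R)$ is positive. Put $x_c=P(A=1\mid c)/P(A=0\mid c)$. These odds vary independently over an open set.

For a stage $y$ of $Y$, let $k_y(a,b,r\mid c)$ be the value of the event that gives $a,b,r$ to the stages of $A,B,R$ at $c$, and gives $1$ to $y$. By (S) and (F), $k_y$ lies in the linear space $\mathcal A$ of arrays $k$ such that
$$\sum_{a,b}k(a,b,r\mid c)\text{ is constant in }c,\qquad \sum_rk(1,b,r\mid c)=x_c\sum_rk(0,b,r\mid c).\tag{5}$$

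As the parameters containing $y$ range over all real numbers, $k_y$ ranges over all of $\mathcal A$. To see this, take $k\in\mathcal A$ and set these parameters equal to the corresponding margins of $k$. The first condition in (5) makes this consistent across $c$. The only disconnected stage sets are those that contain $A$ but not $R$, and the second condition makes their margins agree as well. An array is determined by its margins at nonzero values, so $k_y=k$.

Different stages of $Y$ have disjoint sets of parameters. Each member of $H$ thus contributes one free entry $P(c,a,b,r,Y=1)$, since $\mathcal A$ contains the positive array $P(a,b,r\mid c)$. The large class contributes the restriction of $\mathcal A$ to the complement of $H$. The space $\mathcal A$ depends only on the observed margin. Hence
$$d(\mathcal L)=d_0+|H|+\dim\mathcal A-\dim\mathcal A_H,\tag{6}$$
where $d_0$ is the dimension of the model for $C,A,B,R$, and $\mathcal A_H$ consists of the arrays in $\mathcal A$ supported on $H$.

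By (5), an array in $\mathcal A_H$ is given by numbers $\mu_r=k(a_{cr},b_{cr},r\mid c)$ that do not depend on $c$ and satisfy
$$\sum_{r:\ b_{cr}=b,\ a_{cr}=1}\mu_r\;=\;x_c\sum_{r:\ b_{cr}=b,\ a_{cr}=0}\mu_r\qquad\text{for all }c,b.\tag{7}$$

Now add the label $(A\to Y;\ C=c,R=r,B=b_{cr})$ for one pair $(c,r)$. It moves one member of $H$ into the large class. In (6), $|H|$ drops by one and $\mathcal A_H$ is replaced by its subspace $\mu_r=0$. By Theorem 3, the enlarged set is learnable given $\mathcal L$ exactly when every solution of (7) has $\mu_r=0$.

*Encoding a matrix.* The rank of a matrix is the number of columns that lie outside the span of the earlier columns. So it suffices to decide, for a symbolic matrix $T$ and an index $j$, whether every solution of $Ty=0$ has $y_j=0$.

For each occurrence of an indeterminate $x$ in a column $i$, introduce new unknowns $u,w$ with $u-y_i=0$ and $w=xu$. Replace that term $xy_i$ by $w$. The system now consists of signed sums of distinct unknowns set to zero, and equations $w=xu$ on disjoint pairs of unknowns.

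Give $R$ two values $z^+,z^-$ for each unknown $z$. For each $c$, we specify the $b_{cr}$ by a partition of $D_R$ into blocks, and we put $a_{cr}=0$ unless stated otherwise. Each block gives one equation in (7). The values of $C$ are as follows.

- One value has the blocks $\{z^+,z^-\}$. It forces $\mu_{z^-}=-\mu_{z^+}$.
- Each signed sum has one value, with three blocks: its signed terms, their opposites, and the rest of $D_R$.
- Each indeterminate $x$ has one value $c$, and we identify $x$ with $x_c$. Its blocks are $\{w^+,u^+\}$ and $\{w^-,u^-\}$ for each equation $w=xu$, and the rest of $D_R$. We put $a_{cr}=1$ on these values $w^{\pm}$.

Each leftover block is a union of pairs $\{z^+,z^-\}$ and adds no condition. So (7) is the given system in the unknowns $\mu_{z^+}$. All domains, and hence $m$, have polynomial size. ∎

In particular, learnability is decidable in randomized polynomial time, and the same holds for the rank test in Theorem 5. An inducing-path criterion, or any other criterion checkable in deterministic polynomial time, cannot be complete for all observed contexts without proving the circuit lower bound above.

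## 9 CONCLUSION

We characterized the CSI relations with observed contexts that can be learned in the presence of unobserved variables, and we determined the complexity of this question. For chained label sets, factorization and marginalization, applied to one assignment at a time, generate all equality constraints and lead to a sound and complete learning algorithm. Beyond this class, the model can be singular and its dimension can encode the rank of any symbolic matrix. We have not described the inequality constraints, and an efficient search over label sets remains open.
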